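# Spectral Universality at Every Input of a Deep Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian spectrum of a critically initialized orthogonal network approaches a universal law as the depth grows. This law is derived for one input chosen independently of the weights. We ask whether it describes the network at all inputs simultaneously, including inputs chosen after seeing the weights. For tanh, erf and similar nonlinearities, at depth $L$ and width $N\ge\sqrt L\log^3L$, we give a sharp answer. Up to an input-dependent scale factor, the spectrum converges to the universal law uniformly over the whole input sphere if and only if $\log N=o(\sqrt L)$. At larger widths, including the usual infinite-width limit, there are inputs with a continuum of other spectra and with gradients of size $e^{c\sqrt L}$. The scale factor cannot be dropped, and for Hard Tanh uniform universality fails at all of these widths. The proof runs the network backward and shows that an adversary exhausts its freedom of choice before it can hold the signal away from its fixed point.

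## 1 INTRODUCTION

Deep networks train much faster when the singular values of their input-output Jacobian are tightly concentrated [1, 2], and this principle has been used to train networks with ten thousand layers [3]. Pennington, Schoenholz and Ganguli [4] explained how such concentration can survive at large depth. If the weights are orthogonal and the pre-activation variance shrinks with depth at the right rate, the spectrum converges to a universal law. They found a *smooth* law, which governs erf and tanh, and a *Bernoulli* law, which governs Hard Tanh.

That calculation follows one input, fixed before the weights are drawn. So do the rigorous treatments of freeness at fixed depth [5, 6]. The work on growing depth that we know of treats gradient norms at a fixed input [7], finite-width expansions [8, 9], or linear networks [10]. However, a block of layers inside a trained model receives inputs that were optimized through its own weights, as does a network under adversarial attack. For conditioning to be a property of the network, it must hold at these inputs too. Uniform bounds are known for the Lipschitz constant of Gaussian ReLU networks much wider than their input [11], but they do not describe the spectrum.

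At depth one, uniformity is plainly false, since the input can be chosen to produce any pre-activation vector of the right length. We prove that depth removes this freedom for sigmoidal networks, and we find the width at which it returns.

The main obstacle is a feedback loop. An input can concentrate its signal on a few neurons and saturate them. The signal norm then drops, and while it recovers the network expands all directions. This expansion separates nearby inputs, which gives the adversary more choices with which to saturate further neurons. Section 4 shows that the loop cannot sustain itself unless the width is exponential in $\sqrt L$.

## 2 PRELIMINARIES

### 2.1 Problem Setup

For an input $x=x^0\in\mathbb R^N$, let

$$x^l=\phi(h^l),\qquad h^l=\sigma O^lx^{l-1}+b^l,\qquad l=1,\dots,L .$$

The $O^l$ are Haar orthogonal, the $b^l$ are $\mathcal N(0,\sigma_b^2I)$, and all are independent. Let $J(x)=\partial x^L/\partial x^0$ and $D^l=\operatorname{diag}\phi'(h^l)$. The *gain* is $G(x)=|\det J(x)|^{1/N}$, and $\rho_x$ is the empirical eigenvalue distribution of $JJ^T/G^2$.

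We call $\phi$ *sigmoidal* if it is smooth, odd and bounded, with $\phi'>0$, $\phi'(0)=1$, $\phi'''(0)<0$, and $-Ch\le\phi''(h)/\phi'(h)\le0$ for $h\ge0$. Examples are tanh, arctan and $\operatorname{erf}(\sqrt\pi h/2)$. Rescaling all activations leaves $J$ unchanged, so we assume $\phi'(h)=1-h^2+O(h^4)$. We put $\psi(h)=h-\phi(h)$.

### 2.2 Review of the Double Scaling Limit

Write $q$ for the fixed-point variance $q^*$ of [4], and let $Z$ be standard normal. Criticality means

$$\sigma^{-2}=\mathbb E\,\phi'(\sqrt qZ)^2,\qquad \sigma_b^2=q-\sigma^2\,\mathbb E\,\phi(\sqrt qZ)^2 .$$

As in [4], inputs start at the fixed point, so they range over the sphere

$$\mathcal X=\{x:\ \sigma^2|x|^2/N+\sigma_b^2=q\}.$$

The double scaling limit sends $q\to0$ and $L\to\infty$ with $L\sigma^4\operatorname{Var}\phi'(\sqrt qZ)^2\to\sigma_0^2\in(0,\infty)$. For sigmoidal $\phi$, Taylor expansion gives

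$$\sigma=1+q+O(q^2),\qquad\sigma_b^2=O(q^3),\qquad 8q^2L\to\sigma_0^2 .$$

The product of the weight norms is therefore $\sigma^L=e^{qL+O(1)}$, with $qL\asymp\sqrt L$.

Let $\nu_t$ be the law with S-transform $e^{-t(z+1/2)}$. It has compact support in $(0,\infty)$ [12]. The smooth law of [4], dilated to have geometric mean one, is $\nu_{\sigma_0^2}$. By the definition of the S-transform, for $0<f<1$,

$$\int\frac{\lambda\,d\nu_t(\lambda)}{e^{u_f(t)}+\lambda}=f,\qquad u_f(t)=\log\frac{1-f}f+t\Big(\frac12-f\Big).\tag{1}$$

These integrals give the Stieltjes transform on the negative axis. Their convergence for every $f$ thus implies weak convergence, which we metrize by the bounded-Lipschitz distance $d$.

### 2.3 Main Results

All limits are as $L\to\infty$ with $N=N(L)$, and random quantities converge in probability. We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Let $\phi$ be sigmoidal and $N\ge\sqrt L\log^3L$.*

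*(a) If $\log N=o(\sqrt L)$, then*

$$\sup_{x\in\mathcal X}d\big(\rho_x,\nu_{\sigma_0^2}\big)\to0,\qquad\sup_{x\in\mathcal X}\|J(x)\|\le e^{o(\sqrt L)} .$$

*Uniformly in $x$ and $0\le l_0<l_1\le L$, the spectrum of $\partial x^{l_1}/\partial x^{l_0}$, normalized in the same way, is within $o(1)$ of $\nu_{\sigma_0^2(l_1-l_0)/L}$.*

*(b) If $0<s\le1$ and $s<\liminf\frac{\log N}{2qL}$, there is a weight-dependent input $x\in\mathcal X$ with*

$$\rho_x\to\nu_{(1-s)\sigma_0^2},\qquad G(x)=\sigma^{(s+o(1))L}.$$

*(c) In all cases $\sup_{x\in\mathcal X}G(x)\to\infty$.*

Applying (b) along subsequences shows that uniform convergence to the smooth law holds **if and only if** $\log N=o(\sqrt L)$. Part (c) shows that the normalization by $G$ is needed.

**Theorem 2.** *For Hard Tanh in its double scaling limit, with $N\ge\sqrt L$, there is w.h.p. an input $x\in\mathcal X$ at which $JJ^T-\sigma^{2L}I$ has rank $o(N)$. The spectrum at this input tends to a point mass, and hence to no dilation of the Bernoulli law.*

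### 2.4 A Co-rotating Frame

Put $\kappa=Nq$ and $U_l=O^l\cdots O^1$, with $U_0=I$. Define

$$y^l=U_l^Tx^l/\sqrt\kappa,\qquad\beta^l=U_l^Tb^l/\sqrt\kappa,\qquad r_l=|y^l| .$$

For $l\ge1$ the $U_l$ are Haar, the $\beta^l$ are isotropic Gaussian, and all are independent. W.h.p. $|\beta^l|\le Cq$ for every $l$. A *neuron* is a pair $k=(l,i)$, and $u_k$ is row $i$ of $U_l$. The dynamics become

$$z^l=\sigma y^{l-1}+\beta^l,\qquad h_k=\sqrt\kappa\,\langle u_k,z^l\rangle,\qquad y^l=z^l-\kappa^{-1/2}\sum_i\psi(h_{l,i})u_{l,i}.\tag{2}$$

We call a solution an *orbit*. On $\mathcal X$ we have $r_0=1-o(1)$. Up to an orthogonal factor, $J$ is the product of the matrices $\sigma U_l^TD^lU_l$.

### 2.5 Review of Concentration

A sequence of vectors $p=(p^l)$ is *predictable* if $p^l$ is determined by the $\beta$'s and $U_1,\dots,U_{l-1}$. Put $g_k(p)=\sqrt N\langle u_k,p^l\rangle$, and abbreviate $g_k=g_k(z)=h_k/\sqrt q$. Let $M=K_0\sqrt{\log L}$ with $K_0$ a large constant. A bar denotes clipping to $[-M,M]$. Let $\mathrm w(p_1,p_2,p_3,p_4)$ be the sum, over the three pairings, of the products of inner products.

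For predictable sequences of norm at most 3 and an interval $I$ of layers, we have $\mathbb E\,g_k(p)^2\mathbf 1_{|g_k(p)|>M}\le C/L^2$ and

$$\mathbb P\Big(\sum_{k\in I}g_k(p)^2\mathbf 1_{|g_k(p)|>M}>C(|I|+N+t)\Big)\le e^{-t},\tag{3}$$

$$\mathbb P\Big(q\Big|\sum_{l\in I}\Big[\frac1N\sum_i\prod_{a=1}^4\bar g_{l,i}(p_a)-\mathrm w(p_1^l,\dots,p_4^l)\Big]\Big|>t+Cq^2|I|\Big)\le2e^{-cNt^2/(q^2|I|M^6)} .\tag{4}$$

Here $k\in I$ means that the layer of $k$ lies in $I$. These bounds are derived in Sec. 1 of the supplementary material (SM).

## 3 MASTER EQUATION FOR ALL INPUTS

Except in Section 5.4, $\phi$ is sigmoidal and $N\ge\sqrt L\log^3L$.

### 3.1 Short Intervals of Layers

Fix a small $\eta>0$. Constants $C,c$ do not depend on $\eta$. Terms $o(1)$ may depend on $\eta$, but are uniform over orbits and intervals.

A neuron is *saturated* if $|h_k|>\eta$. Split $\psi=\psi_1+\psi_2$, where $\psi_1(0)=0$ and $\psi_1'=\min(\psi',\psi'(\eta))$. For an orbit on an interval $I=(l_0,l_1]$ define

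$$\gamma=\Big(\frac{\psi_2(h_k)}{\sqrt\kappa}\Big)_{k\in I},\qquad\mathcal D=\frac1\kappa\sum_{k\in I}\big(h_k^2-\phi(h_k)^2\big).$$

The vector $\gamma$ is supported on the saturated neurons, and $\mathcal D$ is the squared norm lost in the nonlinearity.

**Lemma 3.** *W.h.p. the following holds for every interval with $q|I|\le\eta$ and all orbits started at layer $l_0$ in the ball of radius 2. The event for $I$ depends only on the layers in $I$.*

*(A) We have*

$$\sum_{k\in I}g_k^2\mathbf 1_{|g_k|>M}\le CN,\qquad\frac qN\sum_{k\in I}\bar g_k^4=3q\sum_{l\in I}r_{l-1}^4+o(1).$$

*In particular $|\gamma|\le C$.*

*(B) We have $r_{l_1}^2-r_{l_0}^2=2q\sum_{l\in I}r_{l-1}^2-\mathcal D+o(1)$, and*

$$-o(1)\le\mathcal D-2q\sum_{l\in I}r_{l-1}^4\le\frac CN\sum_{k\in I:\,|g_k|>M}g_k^2\min(1,h_k^2)+o(1).$$

*(C) Put $a=-q|I|(1-r_{l_0}^2)+C\eta(\eta+\sqrt{\mathcal D})$. Any two orbits satisfy*

$$|y^{l_0}-y'^{\,l_0}|\le e^{\max(a,a')}|y^{l_1}-y'^{\,l_1}|+C|r_{l_0}-r'_{l_0}|+C|\gamma-\gamma'| .$$

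The proof is in SM Sec. 2. Part (C) says that below the fixed point the backward dynamics contract, apart from one radial coordinate and the saturated neurons.

Divide the layers into *blocks* of length $\lfloor\eta/q\rfloor$. By (B), the increment of $r^2$ over any part of a block is at most $2q\sum r^2(1-r^2)+o(1)$. If $r^2>1+\eta/2$ throughout a block, then $r^2$ decreases across it. Otherwise the block ends with $r^2\le1+\eta/2+o(1)$. By induction, w.h.p.

$$r_l^2\le1+2\eta\qquad\text{for all }l\text{ and all }x\in\mathcal X.\tag{5}$$

### 3.2 From Orbits to Spectra

Two statistics of the forward pass control the spectrum:

$$T(x)=8q^2\sum_{l=1}^Lr_{l-1}^4,\qquad\Theta(x)=\frac qN\sum_k(g_k^2-M^2)_+ .$$

**Proposition 4.** *Fix $f\in(0,1)$. W.h.p., for all $x\in\mathcal X$,*

$$\Big|\int\frac{\lambda\,d\rho_x(\lambda)}{e^{u_f(T(x))}+\lambda}-f\Big|\le C\,\Theta(x)+o(1),\tag{6}$$

*and $\log G(x)=q\sum_l(1-r_{l-1}^2)+o(\sqrt L)$. Inequality (6) holds simultaneously for all partial Jacobians, with $T$ summed over the corresponding layers.*

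The proof, in SM Sec. 3, follows the characteristics of the Burgers equation familiar from multiplicative matrix diffusions [12, 13]. Uniformity comes from the fact that spectra concentrate at speed nearly $N^2$, which Subag used for the Hessians of spin glasses [14].

By (1) and (6), an input with $\Theta\to0$ and $T\to t$ has limiting spectrum $\nu_t$. It remains to find which values of $T$ and $\Theta$ an adversary can produce.

## 4 SIGNAL PROPAGATION FOR ALL INPUTS

**Proposition 5.** *If $\log N=o(\sqrt L)$, then $\displaystyle\sup_{x\in\mathcal X}\frac1L\sum_l|1-r_l^2|\to0$.*

Put $\ell=\log(NL)$, so that $q\ell\to0$. Saturating a given neuron has probability at most $e^{-c\eta^2/q}$, while recording the event costs entropy of order $\ell$. Saturation therefore uses more entropy than it creates. The remaining entropy is carried by the final state, and backward contraction removes it. The next three subsections turn this into a proof.

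### 4.1 Entropy of Backward Orbits

Let $n$ be the number of complete blocks, so that $\eta n\sim qL$. Write $a_j$ and $\mathcal D_j$ for the quantities of Lemma 3 in block $j$. Let $m_j$ be the number of saturated neurons in that block, and $R_j$ the radius at its end. Along an orbit define

$$H_n=KN,\qquad H_{j-1}=e^{a_j+2\eta^2}H_j+K(m_j+1)\ell,\tag{7}$$

where $K$ is a large constant.

Let $A_j(H)$ be the set of states at the end of block $j$ whose orbit has radius at most 2 from then until the end of block $n$, and has $H_j\le H$. Take it to be empty if Lemma 3 fails on some later interval. This set depends only on the layers after block $j$.

**Lemma 6.** *For every $\delta>0$, the set $A_j(H)$ can be partitioned into at most $e^{H/\delta}$ cells of diameter at most $\delta$, depending only on the layers after block $j$.*

*Proof.* One cell suffices if $\delta\ge4$, so let $\delta<4$. For $j=n$ use the volume bound $(C/\delta)^N$.

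Assume the claim for $j$. Split $A_{j-1}(H)$ according to the set of saturated neurons in block $j$, of size $m$, and the multiple $\alpha$ of $\eta^2$ with $\alpha-\eta^2<a_j\le\alpha$. By (7), block $j$ maps such a class into $A_j(H')$, where

$$H'=\big(H-K(m+1)\ell\big)e^{-\alpha-\eta^2}.$$

Pull back the partition of $A_j(H')$ of diameter $\delta e^{-\alpha-\eta^2}$. It has at most $\exp\big((H-K(m+1)\ell)/\delta\big)$ cells. Refine it by fixing $R_{j-1}$ and $\gamma$ to precision $c\eta^2\delta$. By Lemma 3(C), the new cells have diameter at most $\delta$.

For given $m$, the number of choices of saturated set, $\alpha$, and rounded $(R_{j-1},\gamma)$ is at most $(NL)^m(C/(\eta^2\delta))^{m+2}$. For large $K$ and $L$ this is at most $2^{-m-1}e^{K(m+1)\ell/\delta}$. Summing over $m$ proves the claim. ∎

### 4.2 The Cost of Saturation

**Lemma 7.** *W.h.p. every orbit from $\mathcal X$ satisfies $m_j\le C\eta^{-2}qH_j$ for all $j$.*

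*Proof.* Fix block $j=(l_0,l_1]$ and integers $H,m\ge1$. Consider orbits that end the block in $A_j(H)$ and have a set $S$ of $m$ saturated neurons in it. For $\delta\in\{1,\frac12,\frac14,\dots\}$, the *$\delta$-code* of such an orbit records:

- the label of the cell of diameter $\delta$ containing $y^{l_1}$;
- the set $S$ and the signs $s_k$ of $h_k$ on $S$;
- the vector $\gamma$, to precision $\delta$;
- the radius $r_l$, to precision $\delta$, for each layer $l$ that meets $S$.

Codes range over a deterministic set of size at most $e^{(H+Cm\ell)/\delta}$.

Given a code and a layer $l$ that meets $S$, choose a representative $Y^l$ in the ball of radius 2 with three properties. Its radius is within $\delta$ of the coded radius. Its orbit over $(l,l_1]$ ends in the coded cell. Its vector $\gamma$ on $(l,l_1]$ is within $\delta$ of the restriction of the coded vector. If there is no such state, put $Y^l=0$.

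These conditions involve only layers after $l$, so we can choose $Y^l$ **independent of $U_l$**. The conditions are jointly Borel in the state and the weights, so the Jankov–von Neumann theorem [15] provides a measurable choice. If the code comes from an actual orbit from $\mathcal X$, then $y^l$ itself satisfies the conditions, and Lemma 3(C) gives $|Y^l-y^l|\le C\delta$.

We now chain over scales in the manner of Dudley [16]. Take a $\delta$-code and a $2\delta$-code with the same $S$ and signs. Let $w^l$ be the difference of their representatives, replaced by zero if its norm exceeds $3C\delta$. For $\delta=1$, let $w^l$ be the representative itself. Read from the last layer to the first,

$$\sqrt\kappa\sum_{k=(l,i)\in S}s_k\langle u_k,w^l\rangle$$

is a martingale. A signed sum of $m_l$ rows of $U_l$ is uniform on the sphere of radius $\sqrt{m_l}$. The martingale is therefore sub-Gaussian with variance proxy $Cmq\delta^2$.

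By a union bound, all these sums are at most $C\sqrt{\delta mq(H+m\ell)}$ in absolute value, except with probability $e^{-(H+3m\ell)/\delta}$. Summed over $\delta,m,H$ and $j$, this probability is $o(1)$.

For an actual orbit, add these bounds along its sequence of codes. The representatives converge to $y^l$, and $\sqrt\kappa\langle u_k,y^l\rangle=\phi(h_k)$. Hence

$$m\,\phi(\eta)\le C\sqrt{mq(H+m\ell)}.$$

Since $q\ell\to0$, this gives $m\le C\eta^{-2}qH$. Take $H=\lceil H_j\rceil$. ∎

### 4.3 Proof of Proposition 5

Set $H_*=4K\ell/\eta^2$ and $\tilde H_j=\max(H_j,H_*)$. Lemma 7 gives $Km_j\ell=o(1)H_j$. Since $|a_j|\le C\eta$, recursion (7) yields

$$H_{j-1}\le e^{a_j+4\eta^2}\tilde H_j.\tag{8}$$

We claim that, for a large constant $C_1$,

$$H_j\le H_*\quad\Longrightarrow\quad R_j^2\ge1-C_1\sqrt\eta .\tag{9}$$

Suppose that (9) fails at some $j\ge1$. Since $qH_*\to0$, Lemma 7 gives $m_j=0$. Lemma 3(A) and (B) then give $\mathcal D_j\le C\eta$ and

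$$R_j^2-R_{j-1}^2=2\eta R_j^2(1-R_j^2)+O(\eta^2).$$

It follows that $R_{j-1}^2<1-C_1\sqrt\eta$. This is clear if $R_j^2<\frac12$, and otherwise the right side above is positive. Therefore $a_j\le(C-C_1)\eta^{3/2}\le-4\eta^2$, and (8) gives $H_{j-1}\le H_*$. So (9) also fails at $j-1$. Descending to $j=0$ contradicts $R_0=1-o(1)$, which proves the claim.

Every block now satisfies

$$\eta(1-R_{j-1}^2)\le\log\tilde H_j-\log\tilde H_{j-1}+C\eta\big(\sqrt\eta+\sqrt{\mathcal D_j}\big).$$

If $H_{j-1}>H_*$, this follows from (8). Otherwise it follows from (9) and $\tilde H_j\ge H_*=\tilde H_{j-1}$.

Summing Lemma 3(B) gives $\sum_j\mathcal D_j\le C\eta n$, so $\sum_j\sqrt{\mathcal D_j}\le Cn\sqrt\eta$. The logarithms telescope, and we obtain

$$\frac1n\sum_{j=1}^n(1-R_{j-1}^2)\le\frac{\log(KN)}{\eta n}+C\sqrt\eta=C\sqrt\eta+o(1).$$

Within block $j$ we have $R_j^2-C\eta\le r_l^2\le1+2\eta$, by (B) and (5). Hence $L^{-1}\sum_l|1-r_l^2|\le C\sqrt\eta+o(1)$ uniformly on $\mathcal X$. Since $\eta$ is arbitrary, the proposition follows. ∎

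## 5 UNIVERSALITY AND ITS BREAKDOWN

### 5.1 Universality Below the Threshold

We prove Theorem 1(a). Proposition 5 and (5) give $T(x)\to\sigma_0^2$ uniformly, and the corresponding statement for partial sums. By Proposition 4 it remains to show that $\sup_x\Theta(x)\to0$. We first bound the norms of $J^l=\partial y^l/\partial y^0$.

Fix $x$ and a unit vector $v$, and let $p^l=J^{l-1}v/|J^{l-1}v|$. This sequence is predictable. Since $1-\phi'(h_k)^2\ge2q\bar g_k^2(1-CqM^2)$,

$$\log\frac{|J^lv|}{|J^{l-1}v|}\le q-\frac qN\sum_i\bar g_{l,i}^2\,\bar g_{l,i}(p)^2+Cq^2M^4 .$$

Also $\mathrm w(z^l,z^l,p^l,p^l)\ge|z^l|^2\ge r_{l-1}^2-Cq$. Apply (4) with $t=L^{1/3}$, replacing $z^l$ by zero if $|z^l|>3$. On the event (5), this gives

$$\log|J^lv|\le q\sum_{j\le l}(1-r_{j-1}^2)+CL^{1/3}\qquad\text{for all }l,$$

except with probability $2L\exp(-cNL^{2/3}/M^6)$.

Let $x$ range over a net of $\mathcal X$ with mesh $e^{-K_1\sqrt L}$, and $v$ over a $\frac12$-net. There are at most $e^{CN\sqrt L}$ pairs, so a union bound applies. Since $\phi''$ is bounded,

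$$\|J^l(x)-J^l(x')\|\le CL\sigma^{2L}|x-x'|.\tag{10}$$

For large $K_1$ the norm bound therefore extends from the net to $\mathcal X$. By Proposition 5, there is a deterministic $\Lambda$ with $\log L\le\Lambda=o(\sqrt L)$ such that w.h.p. $\|J^l(x)\|\le e^\Lambda$ for all $x$ and $l$.

This allows a coarser net, of mesh $e^{-\Lambda}L^{-2}$ in $y^0$ and cardinality $e^{CN\Lambda}$. By (3), w.h.p. every point of it has

$$\Theta\le\frac{Cq}N(L+N\Lambda)=o(1).$$

Moving along the sphere to the nearest net point changes each $z^l$ by $O(L^{-2})$, and hence changes $\Theta$ by $o(1)$. ∎

### 5.2 Breakdown Above the Threshold

We prove Theorem 1(b). The idea is to find a small unstable orbit by running the network backward, and then to reach it from $\mathcal X$ by saturating one neuron.

Let $\tilde\phi$ equal $\phi$ on $[-1,1]$ and be continued affinely with slope $\phi'(1)$. Its inverse is Lipschitz and satisfies $\tilde\phi^{-1}(t)^2=t^2+\frac23t^4+O(t^6)$. Put $l_*=\lfloor sL\rfloor$, and fix a vector $\tilde y^{l_*}$ of squared norm $\sqrt q$. Run (2) backward to layer 0 with $\tilde\phi$ in place of $\phi$.

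Each $\tilde y^l$ is independent of $(U_l,\beta^l)$. Given $\tilde y^l$, of radius $r\le2$, the next squared radius has mean $r^2-2qr^2(1-r^2)+O(q^2)$ and variance $O(1/N)$. Since $N\ge e^{c\sqrt L}$, Chebyshev's inequality shows that w.h.p. every deviation from the mean is below $q^2$. Hence $|\tilde y^l|^2\le\sqrt q$ for all $l\le l_*$.

The activations along this orbit are sub-Gaussian with variance proxy $q^{3/2}$. By Markov's inequality, w.h.p. replacing $\tilde\phi$ by $\phi$ changes each step by at most $e^{-cq^{-3/2}}$, and the orbit contributes $o(1)$ to $\Theta$.

Take $y^0=\tilde y^0+\lambda u_{1,1}$, with $\lambda$ chosen so that $x\in\mathcal X$. This changes only one pre-activation in the first layer. Since $\phi$ is bounded, it moves $y^1$ by at most $C/\sqrt\kappa$. Each layer is $\sigma$-Lipschitz, so the assumption on $s$ gives

$$|y^l-\tilde y^l|\le\sigma^{l_*}\big(C\kappa^{-1/2}+Le^{-cq^{-3/2}}\big)\le e^{-c\sqrt L},\qquad1\le l\le l_* .$$

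The state $y^{l_*}$ is independent of the later layers. The same use of Chebyshev's inequality gives, w.h.p. for all $l>l_*$,

$$r_l^2=r_{l-1}^2+2qr_{l-1}^2(1-r_{l-1}^2)+O(q^2).$$

Starting from $r_{l_*}^2\sim\sqrt q$, this recursion reaches $1+o(1)$ within $O(q^{-1}\log L)=o(L)$ layers and stays there. These layers contribute $o(1)$ to $\Theta$, by the expectation bound preceding (3). The first layer contributes $O(q)$.

Thus $\Theta\to0$, $T\to(1-s)\sigma_0^2$, and $\sum_l(1-r_l^2)=(s+o(1))L$. Proposition 4 completes the proof. ∎

### 5.3 The Gain Is Not Universal

We prove Theorem 1(c). Fix a small $\varepsilon>0$ and choose $x\in\mathcal X$ with $U_1x=\varepsilon\sqrt q\,(1,\dots,1)+\lambda e_1$. Since $\phi$ is bounded and $\kappa\to\infty$, we have $r_1\to\varepsilon$.

The later layers are independent of $x$, so their total tail term in Lemma 3(B) is $o(1)$. By (B), w.h.p. $r_l\ge\varepsilon/2$ throughout, and $r_l\ge\frac12$ after $O_\varepsilon(1/q)$ layers. Hence $\sum_lq^2/r_l^2\le C$, with $C$ independent of $\varepsilon$.

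Up to an error $O(q)$, the difference $\log G-\log(r_L/r_1)$ equals

$$\sum_{l\ge2}\Big[\frac1N\sum_i\log\phi'(h_{l,i})+\log\frac{|h^l|}{|\phi(h^l)|}-\log\frac{|z^l|}{\sigma r_{l-1}}\Big].$$

The $l$-th summand is at least

$$\frac1N\sum_i\log\phi'(h_{l,i})+\frac{|h^l|^2-|\phi(h^l)|^2}{2|h^l|^2}-\frac{\langle\beta^l,y^{l-1}\rangle}{\sigma r_{l-1}^2}-\frac{|\beta^l|^2}{2r_{l-1}^2}.$$

Given $z^l$, the first two terms have means $-q|z^l|^2+O(q^2)$ and $q|z^l|^2+O(q^2)$. The whole expression thus has conditional mean and second moment $O(q^2/r_{l-1}^2)$. Apply Chebyshev's inequality to the centered sum, stopped when the above bounds on $r_l$ or (5) fail. This gives $\log G\ge\log(1/\varepsilon)-C-t$ with probability at least $1-C/t^2-o(1)$. Since $\varepsilon$ and $t$ are arbitrary, $\sup G\to\infty$. ∎

### 5.4 Hard Tanh Networks

We prove Theorem 2. Let $p=\mathbb P(\sqrt q|Z|>1)$. Here $\sigma^2=1/(1-p)$, $Lp\to\sigma_0^2$ and $1/(2q)\sim\log L$. Since $\mathbb E(qZ^2-1)_+\sim2qp$, we have $\sigma_b^2\sim qp$.

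The sequence $\tilde y^l=-\sum_{j>l}\sigma^{l-j}\beta^j$ solves the linear recursion $\tilde y^l=\sigma\tilde y^{l-1}+\beta^l$. It is independent of all the $U_l$, and w.h.p.

$$\max_l|\tilde y^l|^2\le\frac{\sigma_b^2(1-\sigma^{-2L})}{q(\sigma^2-1)}+o(1)=1-e^{-\sigma_0^2}+o(1).$$

Condition on such biases. Choose $y^0=\tilde y^0+\lambda u_{1,1}$ with $x\in\mathcal X$, and put $d^l=y^l-\tilde y^l$. Stop when $|d^l|$, $l\ge1$, exceeds a small constant. Until then $|z^l|^2\le1-c$ for $l\ge2$.

The spherical cap bound gives $\mathbb P(|h_k|>t)\le2e^{-t^2/(2(1-c)q)}$. So, for some $c'>0$, each neuron has $|h_k|>1$ with probability at most $L^{-1-c'}$. The nonlinear term in (2) has conditional second moment at most $L^{-1-c'}$. Its conditional mean is parallel to $z^l$, has norm increasing in $|z^l|$, and obeys the same bound. The cap bound also applies to all first-layer neurons but one, so $\mathbb E|d^1|^2\le C/\kappa+o(1)$.

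The stopped process therefore satisfies

$$\mathbb E|d^l|^2\le\sigma^2\,\mathbb E|d^{l-1}|^2+CL^{-1-c'}.$$

Since $\sigma^L$ is bounded, w.h.p. the process never stops. The expected number of neurons with $|h_k|\ge1$ before stopping is at most $1+NL^{-c'}$. Each changes $J$ by rank at most one, and without them $J=\sigma^LU_L$. ∎

## 6 DISCUSSION

For sigmoidal networks whose width lies between $\sqrt L\log^3L$ and $e^{o(\sqrt L)}$, the smooth law of [4] describes the network at every input on the fixed-point sphere. At each such input, all but $o(N)$ singular values lie within a fixed ratio of one another. The same holds for the backpropagation operator between any two layers. This covers adversarial inputs, datasets of any size, and normalized inputs produced by trained layers.

The worst-case picture also separates things that the single-input theory treats alike. The shape of the spectrum is universal, but its scale is not. Erf is uniformly universal, but Hard Tanh is not. Taking the width to infinity first gives the wrong answer for all polynomial widths in our range.

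Several questions remain open. We have not determined the largest gain below the threshold, beyond showing that it diverges and is at most $e^{o(\sqrt L)}$. We have not treated widths below $\sqrt L\log^3L$, the smallest singular values, or smooth nonlinearities that are not odd, such as SiLU.

---

# Supplementary Material

## 1 Concentration estimates

We use two standard facts [17].

- A uniform unit vector $u$ satisfies $\mathbb P(\sqrt N|u_1|>t)\le2e^{-t^2/2}$.
- A function on $SO(N)$ that is $A$-Lipschitz in Frobenius norm is sub-Gaussian about its mean, with variance proxy $CA^2/N$.

The second fact applies on $O(N)$ to functions that are unchanged when a row changes sign, as all of ours are.

Let $M_0=2\sqrt{\log L}$, and let $p$ be predictable with norm at most one. Let $f_l$ be the distance from $(g_{l,i}(p))_i$ to the cube $[-M_0,M_0]^N$. It is $\sqrt N$-Lipschitz in $U_l$, with conditional second moment at most $4N/L^2$. Hence $\mathbb E[e^{cf_l^2}\mid\text{past}]\le e^{C+CN/L^2}$. With probability at least $1-e^{-t}$, therefore,

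$$\sum_{k\in I}\big(|g_k(p)|-M_0\big)_+^2\le C(|I|+N+t).\tag{S1}$$

Since $g^2\mathbf 1_{|g|>M}\le4(|g|-M/2)_+^2$, rescaling gives (3) and the expectation bound preceding it.

The layer average in (4) is $CM^3$-Lipschitz in $U_l$. Without clipping, its conditional mean is $\frac N{N+2}\mathrm w$. Clipping changes this by $O(1/L)$. As $1/N\le q$, multiplying the conditional moment generating functions gives (4).

## 2 Proof of Lemma 3

**Uniform estimates.** Condition on the norms $|\beta^l|\le Cq$. A *probe* is either a constant sequence in the unit ball, or the sequence $(z^l)_{l\in I}$ of an orbit started in the ball of radius 2. For small $\eta$, probes are predictable, have norm at most 3, and are 2-Lipschitz in their starting points.

Take nets of starting points with mesh $2^{-b}$, $b\ge0$, and size $e^{CN(b+1)}$. Every probe is a telescoping sum of differences of net probes, and the $b$-th difference has norm at most $C2^{-b}$. Apply (S1) to all rescaled differences with $t=C'N(b+1)$. Outside probability $e^{-N}$, the vector $(g_k)$ of each $b$-th difference is within $C2^{-b}\sqrt{N(b+1)}$ of the cube of radius $C2^{-b}M_0$. Summing over $b$ and taking $K_0$ large gives

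$$\sum_{k\in I}g_k(p)^2\mathbf 1_{|g_k(p)|>M}\le CN\qquad\text{for every probe }p.\tag{S2}$$

Next apply (4) with $t=q^{1/4}$ on a net of mesh $\sqrt q$. The failure probability $2\exp(-cNq^{-1/2}/M^6)$ outweighs the net size $e^{CN\log L}$, and leaving the net costs $CM^3\sqrt q$. So for all probes,

$$\frac qN\sum_{k\in I}\prod_{a=1}^4\bar g_k(p_a)=q\sum_{l\in I}\mathrm w(p_1^l,\dots,p_4^l)+o(1).\tag{S3}$$

The sum $\sum_{l\in I}\langle\beta^l,y^{l-1}\rangle$ is a martingale with variance proxy $Cq/N$, and it is $C$-Lipschitz in the starting point. The same net shows that it is $o(1)$ uniformly. All these estimates survive a union bound over the at most $L^2$ intervals. The rest of the proof is deterministic.

**Parts (A) and (B).** Part (A) follows from (S2), (S3) and $|z^l|=r_{l-1}+O(q)$. The first identity of (B) follows by summing

$$r_l^2=|\sigma y^{l-1}+\beta^l|^2-\kappa^{-1}\sum_i\big(h_{l,i}^2-\phi(h_{l,i})^2\big).$$

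The function $h^2-\phi(h)^2$ increases with $|h|$, equals $\frac23h^4+O(h^6)$, and is comparable to $h^2\min(1,h^2)$. Comparing it with its value at the clipped argument and using (A) gives the rest of (B). In particular $\mathcal D\le C$.

**Displacement.** We show that

$$|z^l-y^{l_0}|\le C(\eta+\sqrt{\mathcal D}),\qquad l\in I.\tag{S4}$$

In (2), the factors $\sigma$ and the biases contribute at most $C\eta$. Tested against a unit vector $v$, the remaining terms contribute at most $(\kappa N)^{-1/2}\sum_k|\psi(h_k)||g_k(v)|$. Both $\psi^2$ and $|\psi|^{4/3}$ are bounded by $C(h^2-\phi^2)$.

By Cauchy–Schwarz and (S2), the neurons with $|g_k(v)|>M$ contribute at most $C\sqrt{\mathcal D}$. By Hölder and (S3), the others contribute at most

$$C(\kappa N)^{-1/2}(\kappa\mathcal D)^{3/4}(N/q)^{1/4}=C\mathcal D^{3/4}\le C\sqrt{\mathcal D}.$$

**Part (C).** Write $y,y'$ for the starting states and $r,r'$ for their radii. By symmetry assume $\mathcal D\ge\mathcal D'$. Put $\Delta=|y-y'|>0$, $v=(y-y')/\Delta$, and

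$$v^l=\sigma^{-(l-l_0)}(y^l-y'^{\,l})/\Delta .$$

Let $e_k\in[0,1]$ be the divided difference of $\psi$ between $h_k$ and $h_k'$. Let $\hat e_k\le\min(e_k,2\eta^2)$ be that of $\psi_1$. With $\xi_k=\langle u_k,v^{l-1}\rangle$ and $\xi_k^0=\langle u_k,v\rangle$, equation (2) gives

$$v^l=v^{l-1}-\sum_ie_{l,i}\,\xi_{l,i}\,u_{l,i}.$$

Define

$$X=1-\langle v,v^{l_1}\rangle=\sum_ke_k\xi_k\xi_k^0,\qquad W=\sum_k\hat e_k(\xi_k^0)^2,\qquad Y=\Big|\sum_k(e_k-\hat e_k)\xi_k\xi_k^0\Big| .$$

The rows in each layer are orthonormal, and $e(2-e)$ increases on $[0,1]$. Hence

$$2(1-\eta^2)\sum_k\hat e_k\xi_k^2\le\sum_ke_k(2-e_k)\xi_k^2=1-|v^{l_1}|^2\le2X .$$

Cauchy–Schwarz gives $X\le\sqrt{XW/(1-\eta^2)}+Y$, and therefore

$$X\le\frac W{1-\eta^2}+2Y.\tag{S5}$$

To bound $Y$, note that $|(e_k-\hat e_k)\xi_k|\le|\gamma_k-\gamma_k'|/\Delta$. By (S2), the support of $\gamma-\gamma'$ has size at most $CNq/\eta^2$. Again by (S2), the sum of $(\xi_k^0)^2$ over this support is at most $CqM^2/\eta^2+C\le C$. So $Y\le C|\gamma-\gamma'|/\Delta$.

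To bound $W$, split the neurons into three groups.

- Those with $|g_k(v)|>M$ contribute at most $C\eta^2$, by (S2).
- Of the rest, those with $\max(|g_k|,|g_k'|)>M$ contribute at most $CqM^2$, since $\hat e_k\le Cq\max(g_k^2,g_k'^2)$.
- The remaining neurons have $\hat e_k=(1+o(1))\,q\,(g_k^2+g_kg_k'+g_k'^2)/3$.

The last quadratic form is nonnegative, so the third contribution is bounded by the clipped sum over all neurons. Then (S3) and (S4) give

$$W\le q|I|\,\omega+C\eta(\eta+\sqrt{\mathcal D}),$$

where

$$\omega=\frac{\mathrm w(y,y,v,v)+\mathrm w(y,y',v,v)+\mathrm w(y',y',v,v)}3=\frac{\langle r^2y-r'^2y',v\rangle}\Delta\le r^2+\frac{8|r-r'|}\Delta .$$

Finally $|y^{l_1}-y'^{\,l_1}|\ge\sigma^{|I|}\Delta(1-X)$ and $\sigma^{|I|}=e^{q|I|+o(1)}$. Inserting the bounds on $W$ and $Y$ into (S5) gives (C). ∎

## 3 Derivation of the master equation

Write $\tau=\frac1N\operatorname{tr}$. For a positive definite matrix $P$, put $Q=P(e^u+P)^{-1}$ and $F(P,u)=\tau(Q)$. Then $\partial_uF=-\tau(Q(I-Q))\in[-\frac14,0]$ and $|\partial_u^2F|\le1$. Along a path of invertible matrices $B$,

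$$\Big|\frac d{dt}F(BPB^T,u)\Big|\le\frac{\|\dot BB^{-1}\|_1}{2N},\tag{S6}$$

where $\|\cdot\|_1$ is the trace norm.

Fix an input. Let $X_l$ be the traceless part of $\log D^l$, and let $\bar X_l$ be the same matrix computed from the clipped pre-activations $\sqrt q\,\bar g_k$. Then $\|\bar X_l\|\le\epsilon:=CqM^2$. The bound on $\phi''/\phi'$ gives $\sum_l\|X_l-\bar X_l\|_1\le CN\Theta$. The law $\rho_x$ is the spectrum of $P_L$, where

$$P_0=I,\qquad P_l=B_lP_{l-1}B_l,\qquad B_l=\exp(U_l^TX_lU_l).$$

**Decoupling.** As in [5], the forward pass constrains each weight matrix in only one direction. Given the past, draw $h^l$ uniformly from the sphere of radius $\sqrt\kappa|z^l|$, and draw an independent Haar matrix $V$. Let $R$ be the reflection taking $\sqrt\kappa z^l$ to $V^Th^l$, and set $U_l=VR$.

Then $\sqrt\kappa\,U_lz^l=h^l$. Moreover $U_l$ is Haar, because rotating $V$ and $h^l$ together preserves their law and leaves $R$ fixed. The matrices $U_l^T\bar X_lU_l$ and $Y=V^T\bar X_lV$ differ by a matrix of rank at most two and norm at most $2\epsilon$. By (S6), replacing $B_l$ by $e^Y$ in step $l$ changes $F(P_l,u)$ by at most $C(\|X_l-\bar X_l\|_1+\epsilon)/N$.

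**One step.** Put $E=e^{2Y}-I$ and $s_l=\tau(\bar X_l^2)$. Since $e^YPe^Y$ is similar to $P(I+E)$,

$$\begin{aligned}F(e^YPe^Y,u)&=1-\tau\big((I+QE)^{-1}(I-Q)\big)\\&=F+\tau\big((I-Q)QE\big)-\tau\big((I-Q)QEQE\big)+O(\epsilon^3).\end{aligned}$$

The second and fourth moments of a Haar matrix give $\mathbb E_VE=(2s_l+O(\epsilon^3))I$ and

$$\mathbb E_V\tau(A_1YA_2Y)=s_l\,\tau(A_1)\tau(A_2)+O(\epsilon^2/N)$$

for fixed symmetric contractions $A_1,A_2$. Thus

$$\mathbb E_VF(e^YPe^Y,u)=F+4s_l\big(F-\tfrac12\big)\partial_uF+O(\epsilon^3+\epsilon^2/N).$$

The quantity being averaged is $C\epsilon/\sqrt N$-Lipschitz in $V$. Its fluctuation is therefore sub-Gaussian with variance proxy $C\epsilon^2/N^2$.

**Characteristics.** Put $t_l=4\sum_{j\le l}s_j$ and $\mathcal E_l=F(P_l,u_f(t_l))-f$, so that $\mathcal E_0=0$. The time $t_l$ is known before $V$ is drawn. Since $u_f'=\frac12-f$,

$$\mathcal E_l=(1+4s_l\,\partial_uF)\,\mathcal E_{l-1}+\zeta_l+\mathrm{err}_l .$$

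Here the $\zeta_l$ are the martingale fluctuations above, and

$$\sum_l|\mathrm{err}_l|\le C\Theta+CL(\epsilon^3+\epsilon/N)=C\Theta+o(1).$$

The multipliers $1+4s_l\partial_uF$ lie in $[0,1]$. Summation by parts therefore gives

$$|\mathcal E_L|\le\max_l\Big|\sum_{j\ge l}\zeta_j\Big|+C\Theta+o(1).$$

The first term exceeds $\delta$ with probability at most $2L\exp(-c\delta^2N^2/\log^2L)$.

**All inputs.** A net of $\mathcal X$ with mesh $e^{-K_1\sqrt L}$ has at most $\exp(CN(\sqrt L+\log N))$ points. Since $N\ge\sqrt L\log^3L$, we can take a union bound over this net and over all ranges of layers, with $\delta\to0$ slowly.

On the event of Lemma 3, summing (A) over blocks gives $\frac qN\sum_kg_k^2\mathbf 1_{|g_k|>M}=O_\eta(1)$. Taylor expansion gives

$$s_l=q^2\Big[\frac1N\sum_i\bar g_{l,i}^4-\Big(\frac1N\sum_i\bar g_{l,i}^2\Big)^2\Big]+O(q^3M^6).$$

Using (A) and $\frac1N\sum_ig_{l,i}^2=r_{l-1}^2+O(q)$, we obtain $t_L=T(x)+o(1)$ uniformly, and likewise for partial sums. Expanding $\log\phi'$ in the same way gives

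$$\log G=q\sum_l(1-r_{l-1}^2)+O_\eta(\log L).$$

In particular $T$ is bounded and $|\log G|\le C\sqrt L$.

For large $K_1$, the $\sigma^L$-Lipschitz bound on pre-activations shows that $T$, $\Theta$ and $\log G$ change by $o(1)$ between an input and its nearest net point. By (10), $J$ changes by $o(G)$ in operator norm. Weyl's inequality for singular values then extends (6) from the net to all of $\mathcal X$. The same argument applies to partial Jacobians. This proves Proposition 4. ∎
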